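\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Singular value functions in a fishery with seasonal taxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Myopic fishermen can be led towards the cooperative optimum by a tax equal to the marginal value of the stock. We ask what this marginal value is when the tax can be changed only between seasons of a fixed length. The growth function is assumed to be analytic and strictly concave, the agents earn their best average revenue at full capacity, their total capacity exceeds the maximal growth, and the discount rate ranges over a compact interval below the intrinsic growth rate. We prove that for every sufficiently short season, and for all discount rates outside a set of Hausdorff dimension zero, the regulator's value function is continuous, strictly increasing and singular. It has a finite non-zero derivative only on a set of Hausdorff dimension zero. Hence, from almost every initial stock, the tax equal to this derivative vanishes and the population is exhausted in finite time. For the Verhulst model we give explicit parameters for which this happens.
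\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
A standard remedy for overfishing is to charge each unit of catch the value that it would have had if left in the sea: see \cite{Cla80}. Rokhlin and Usov \cite{RokUso16} justified this rule for myopic agents whose revenues need not be concave. They proved that the cooperative value function $v$ is strictly concave, and is continuously differentiable except possibly at the golden rule stock. When $v$ is differentiable there too, they showed that the tax $v'$, frozen between suitable revision times, induces an almost optimal pulse fishing.

In their scheme the tax is piecewise constant, while $v$ is the value of a problem in which the harvest can change at every instant. Suppose that the regulator takes the restriction into account. The tax is announced once per season of length $h$, and the stock is valued by the largest revenue $v_h$ that such taxes can induce. We ask whether $v_h'$ can serve as the tax. Since $v_h\to v$ uniformly as $h\to0$, one might expect $v_h'$ to be a small correction of $v'$.

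We consider agents whose average revenue is largest at full capacity, as it is for convex or linear revenues, and an analytic growth function. We assume that the fleet is able to exhaust the stock and that the golden rule stock is positive. In Section \ref{sec:2} we show that for short seasons $v_h$ is continuous and strictly increasing. In Section \ref{sec:3} we prove that nevertheless $v_h'=0$ almost everywhere, unless the discount rate belongs to a set of Hausdorff dimension zero, which depends on $h$. In fact, the stocks with a finite positive marginal value form a set of dimension zero. In Section \ref{sec:4} we deduce that the tax $v_h'$ then reproduces open access, and that the accumulated deviation of an optimal trajectory from the golden rule diverges, for almost every initial stock. We also give explicit non-exceptional parameters in the linear example of \cite{RokUso16} with Verhulst growth.

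The closest earlier result is due to Kamihigashi \cite{Kam12}. He showed that in discrete choice problems with a strictly increasing value function, such as a Ramsey model with an indivisible good, optimal paths are aperiodic for almost all initial data. Irregular value functions are known from particular examples. The value of a fixed policy can be nowhere differentiable: see \cite{HarPei24}. Optimal value functions that fail to be differentiable on a dense set occur in optimal stopping \cite{FisChr19} and in switched linear systems \cite{Ber25}; the latter are Lipschitz continuous. A singular value function appears in the gambling problem of Dubins and Savage \cite{DubSav65}, where the optimal strategy is explicit. To our knowledge, singularity has not been established for a class of deterministic growth or harvesting problems with continuous, strictly increasing value functions.

The reason to expect it comes from one-dimensional dynamics. By the Bellman equation, $v_h$ conjugates the optimal dynamics to a map of constant slope, as in the construction of Parry \cite{Par66}, and conjugacies of expanding maps tend to be either smooth or singular: see \cite{ShuSul85}. But the optimal policy is unknown here. It may switch infinitely often as a function of the stock, and it may be non-unique, so these theories do not apply. Instead we follow the analytic test functions that touch $v_h$ from above along an optimal trajectory. (For the related view of a value function as the upper boundary of an invariant set see \cite{Oli17}.) If the limiting harvest sequences have positive entropy, then two of these functions intersect very many times, and this forces the discount rate to be abnormally close to the Lyapunov exponent of a periodic trajectory. We borrow the exponential separation condition from Hochman \cite{Hoc14}, and our entropy estimate is in the spirit of Feng and Hu \cite{FenHu09}.

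\section{Seasonal harvesting problem: continuity and the turnpike property}
\label{sec:2}
The biomass $X$ is driven by the total harvesting rate $q$:
\begin{equation}\label{2.1}
\dot X_t=b(X_t)-q_t,\qquad X_0=x\in[0,1].
\end{equation}
The function $b$ is differentiable and strictly concave on a neighbourhood of $[0,1]$, \emph{real analytic on $(0,1)$}, and $b(0)=b(1)=0$. The discount rate $\beta$ belongs to $(0,b'(0))$, so that the golden rule $b'(\widehat x)=\beta$ defines a point $\widehat x\in(0,1)$. Agent $i\in\{1,\dots,m\}$ has a continuous revenue function $f_i:[0,\overline\alpha^i]\to\mathbb R_+$ with $f_i(0)=0$. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The numbers $c_i=f_i(\overline\alpha^i)/\overline\alpha^i$ are positive, $f_i(\alpha)\le c_i\alpha$ on $[0,\overline\alpha^i]$, and
$$\overline q:=\sum_{i=1}^m\overline\alpha^i>\overline b:=\max_{[0,1]}b.$$
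\end{assumption}

Facing a tax rate $z\ge0$, agent $i$ maximizes $f_i(\alpha)-z\alpha$. The only maximizer is $\overline\alpha^i$ if $z<c_i$, and $0$ if $z>c_i$. The regulator uses the rates $z\notin\{c_1,\dots,c_m\}$, for which the response is determined. The harvesting rates that can be induced form the finite set
$$Q=\Big\{\sum_{i:\,c_i>z}\overline\alpha^i:\ z\ge0\Big\}\supset\{0,\overline q\}.$$
For $q\in[0,\overline q]$ put
$$F(q)=\max\Big\{\sum_i c_i\alpha^i:\ \sum_i\alpha^i=q,\ 0\le\alpha^i\le\overline\alpha^i\Big\}.$$
This is the concave hull of the cooperative revenue, denoted by $\widetilde F$ in \cite{RokUso16}. It is strictly increasing, and is affine between consecutive points of $Q$. For $q\in Q$ it equals the revenue that the agents actually earn.

A measurable strategy $q:\mathbb R_+\to[0,\overline q]$ is \emph{admissible} if the solution of (\ref{2.1}) stays in $[0,1]$. It is \emph{seasonal} if $q_t=\omega_k\in Q$ for $t\in[kh,(k+1)h)$, $k\ge0$. Define
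$$v(x)=\max\int_0^\infty e^{-\beta t}F(q_t)\,dt$$
over all admissible strategies, and let $v_h(x)$ be the maximum of the same functional over admissible seasonal strategies. The first maximum is attained by weak-$*$ compactness and the concavity of $F$, and the second by the compactness of $Q^{\mathbb N}$. Trajectories with the same harvest do not cross, so $v_h$ is non-decreasing. A trajectory that reaches $0$ stays there and yields nothing afterwards.

For a word $u=(u_0,\dots,u_{n-1})\in Q^n$ put
$$\delta=e^{-\beta h},\qquad R(u)=\frac{1-\delta}{\beta}\sum_{k=0}^{n-1}\delta^kF(u_k),\qquad W=\frac{F(\overline q)}{\beta}.$$
Then $0\le v_h\le W$. If the harvests $u$ carry the stock from $y$ to $y'$ within $[0,1]$, then
\begin{equation}\label{2.2}
v_h(y)\ge R(u)+\delta^nv_h(y'),
\end{equation}
with equality along optimal trajectories.

We use the following facts from \cite[Lemma 2, Theorems 1--4]{RokUso16}. The function $v$ coincides with the cooperative value function for the original revenues $f_i$. It is concave and strictly increasing. From every $x\in(0,1)$ there starts an optimal trajectory converging to $\widehat x$, which is constant if $x=\widehat x$.

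\begin{lemma}\label{lem:1}
For $x\in(0,1]$ the problem defining $v(x)$ has a unique optimal trajectory $X^x$. For every $a>0$ we have $X^x_t\to\widehat x$, $t\to\infty$, uniformly in $x\in[a,1]$.
\end{lemma}
\begin{proof}
Suppose that $X^1\ne X^2$ are optimal. Since $b$ is concave, the mean of the two strategies generates a trajectory $X\ge(X^1+X^2)/2$. Since $b$ is strictly concave, this inequality is strict at some time $t$. Follow the mean strategy up to $t$ and an optimal one afterwards. As $F$ and $v$ are concave and $v$ is strictly increasing, the revenue exceeds $v(x)$, which is impossible.

The trajectory $X^1$ starting from $x=1$ enters $(0,1)$, because $v(1)>0$. Tails of optimal trajectories are optimal, so it also converges to $\widehat x$. We may assume that $a<\widehat x$. By uniqueness, each $X^x$ with $x\in[a,1]\setminus\{\widehat x\}$ is a tail of the optimal trajectory from $a$ or from $1$. This gives the uniformity.
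\end{proof}

From now on fix $\beta_0\in(0,b'(0))$.

\begin{lemma}\label{lem:2}
Let $(\beta_j,h_j,x_j)\to(\beta_0,0,x)$. Then the seasonal values $v_{h_j}(x_j)$ for the rates $\beta_j$ converge to the value $v(x)$ for the rate $\beta_0$. If $x>0$, then any corresponding optimal seasonal trajectories converge to $X^x$ locally uniformly.
\end{lemma}
\begin{proof}
Along a subsequence the optimal seasonal strategies converge weakly-$*$ to a strategy $q$, and their trajectories converge locally uniformly to that of $q$. So $q$ is admissible, and along this subsequence the concavity of $F$ gives
\begin{equation}\label{2.3}
\limsup v_{h_j}(x_j)\le\int_0^\infty e^{-\beta_0t}F(q_t)\,dt\le v(x).
\end{equation}
This settles the case $x=0$.

Let $x>0$, and let $q^*$ be the strategy of $X^x$. Write $(q^*_t,F(q^*_t))$ as a convex combination of the points $(p,F(p))$, $p\in Q$, with measurable weights. Group the seasons into blocks of $\lceil h_j^{-1/2}\rceil$. In each block allot the seasons to the elements of $Q$ in proportion to their mean weights, up to rounding. The resulting strategies satisfy $q^j\to q^*$ and $F(q^j)\to F(q^*)$ weakly-$*$. Fix $T$. Since $X^x>0$, their trajectories from $x_j$ are positive on $[0,T+1]$ for large $j$. Closing the fishery at the first revision time after $T$, we get
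$$\liminf v_{h_j}(x_j)\ge v(x)-e^{-\beta_0T}F(\overline q)/\beta_0.$$
Thus the values converge. By (\ref{2.3}) every limit strategy $q$ is optimal, and by Lemma \ref{lem:1} its trajectory is $X^x$.
\end{proof}

In particular, for a fixed discount rate $v_h\to v$ uniformly on $[0,1]$.

Let $D(x,r)$ denote an open disc in $\mathbb C$. Define $x_*$ by $b'(x_*)=\beta_0$ and put $\gamma=\beta_0/2$. Choose $\rho>0$ so small that $[x_*-2\rho,x_*+2\rho]\subset(0,1)$ and $b$ extends holomorphically to $D(x_*,2\rho)$, with
\begin{equation}\label{2.4}
\operatorname{Re}b'\ge\gamma,\qquad \rho|b''|\le\gamma\quad\text{on }D(x_*,2\rho).
\end{equation}
Put $\varepsilon=\rho/24$ and $I_j=[x_*-j\varepsilon,x_*+j\varepsilon]$.

\begin{theorem}\label{th:1}
There exists $h_0\in(0,\min\{1,\gamma\})$ such that for
\begin{equation}\label{2.5}
0<h<h_0,\qquad|\beta-\beta_0|<h_0
\end{equation}
every optimal seasonal trajectory starting in $(0,1]$ is positive and stays in $I_1$ from some time on, and $v_h$ is continuous and strictly increasing on $[0,1]$.
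\end{theorem}
\begin{proof}
All statements below refer to $(\beta,h)$ close enough to $(\beta_0,0)$. For $0<x\le x_*$ put
$$\Phi(x)=\exp\Big(-\beta\int_x^{x_*}\frac{dy}{b(y)}\Big).$$
Keeping the fishery closed until the stock has reached $x_*$ gives
$$v_h(x)\ge\delta\Phi(x)v_h(x_*).$$
Take $\beta_0<\beta_1<\beta_2<b'(0)$. Near zero $\beta_2y\le b(y)\le b'(0)y$. Hence $\Phi'(x)=\beta\Phi(x)/b(x)\ge cx^{\beta_1/\beta_2-1}$, with $c>0$ independent of $\beta\in[\gamma,\beta_1]$. By Lemma \ref{lem:2}, $v_h(x_*)$ is bounded away from zero. So there is $a\in(0,x_*-\varepsilon)$, independent of $(\beta,h)$, such that
$$\overline c\big/\inf_{(0,a]}\Phi'<\delta v_h(x_*),\qquad\overline c=\max_ic_i.$$
Before extinction we have
$$\frac{d}{dt}\big(e^{-\beta t}\Phi(X_t)\big)=-e^{-\beta t}\Phi'(X_t)q_t.$$
Since $F(q)\le\overline cq$, a trajectory that starts from $x>0$ and never exceeds $a$ earns at most $\overline c\,\Phi(x)/\inf_{(0,a]}\Phi'<v_h(x)$. Thus every optimal trajectory from $x>0$ exceeds $a$. It does so at a revision time, because it is monotone within each season.

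By Lemmas \ref{lem:1} and \ref{lem:2} there is $T\ge1$ such that all optimal seasonal trajectories starting in $[a,1]$ lie in $I_1$ on $[T,2T+2]$. Apply this to the tail beginning at a revision time in $[T,T+1]$, and repeat. We conclude that they lie in $I_1$ on $[T,\infty)$. This proves the first assertion.

By the compactness of $Q^{\mathbb N}$ the function $v_h$ is upper semicontinuous, and hence right continuous. Let $x>0$. An optimal trajectory from $x$ is positive, so its first $n$ harvests are feasible from all $y$ close to $x$. For such $y$ we have $v_h(y)\ge v_h(x)-\delta^nW$. This gives left continuity.

Finally, $v_h(0)=0<v_h(y)$ for $y>0$. Let $0<x<y$, let $X$ be optimal from $x$, and let $Y$ start from $y$ with the same harvests $\omega_k$. For large $t$, (\ref{2.4}) gives $\frac{d}{dt}(Y-X)\ge\gamma(Y-X)$ whenever $Y-X\le\rho$. So $Y-X\ge\rho$ from some time on. Since $\overline q>\overline b$, there is a later season with $\omega_k<\overline q$. In the strategy for $y$ replace this harvest by $\overline q$. Speeds in $[0,1]$ do not exceed $\overline q$. So if $2\overline qh<\rho$, the new trajectory stays above $X$ during that season, and then forever. Hence $v_h(y)>v_h(x)$.
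\end{proof}

\section{Seasonal harvesting problem: singularity of the value function}
\label{sec:3}
Assume (\ref{2.5}). Let $\mathscr E$ be the set of $x\in(0,1)$ at which $v_h$ has a positive supergradient in the viscosity sense: for some $z>0$
\begin{equation}\label{3.1}
v_h(y)\le v_h(x)+z(y-x)+o(|y-x|),\qquad y\to x.
\end{equation}
It contains all points with $0<v_h'(x)<\infty$. We shall prove that $\mathscr E$ is small. For a seasonal trajectory $X$ we write $x_k=X_{kh}$.

\begin{lemma}\label{lem:3}
Let a seasonal trajectory $X$ lie in $I_1$ on $[jh,kh]$. For $y\in D(x_k,\rho)$ the complex solution $Y$ of $\dot Y=b(Y)-q$ with the same harvests and $Y_{kh}=y$ exists on $[jh,kh]$, and
\begin{equation}\label{3.2}
|Y_t-X_t|\le e^{-\gamma(kh-t)}|y-x_k|.
\end{equation}
The map $S_{j,k}(y)=Y_{jh}$ is holomorphic, is real for real $y$, and
\begin{equation}\label{3.3}
S_{j,k}'(y)=\exp\Big(-\int_{jh}^{kh}b'(Y_t)\,dt\Big),\qquad
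e^{-1}\le\left|\frac{S'_{j,k}(y)}{S'_{j,k}(x_k)}\right|\le e.
\end{equation}
\end{lemma}
\begin{proof}
While $|Y_t-X_t|<\rho$, both points lie in $D(x_*,2\rho)$, and (\ref{2.4}) gives $\frac d{dt}|Y-X|^2\ge2\gamma|Y-X|^2$. This implies backward existence and (\ref{3.2}). The formula for $S'_{j,k}$ is the variational equation. By (\ref{2.4}) and (\ref{3.2}) we have $\int_{jh}^{kh}|b'(Y_t)-b'(X_t)|\,dt\le1$.
\end{proof}

Note that the restriction of $S_{j,k}$ to $I_2$ depends only on the harvests $\omega_j,\dots,\omega_{k-1}$.

Call a sequence $(\omega_k,x_k,\varphi_k)_{k\in\mathbb Z}$ a \emph{supported orbit} if the following conditions hold.
\begin{itemize}
\item[(a)] $x_k=X_{kh}$, where $X:\mathbb R\to I_1$ is a trajectory with the seasonal harvests $\omega_k\in Q$.
\item[(b)] $\varphi_k$ is holomorphic on $D(x_k,\rho)$ and real on the real axis, $\varphi_k(x_k)=v_h(x_k)$, $\varphi_k'(x_k)>0$, and $e^{-1}\le|\varphi_k'/\varphi_k'(x_k)|\le e$.
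\item[(c)] $\varphi_k\ge v_h$ on $I_2$.
\item[(d)] For $j<k$ we have
\begin{equation}\label{3.4}
R(\omega_j,\dots,\omega_{k-1})+\delta^{k-j}\varphi_k=\varphi_j\circ S_{j,k}\quad\text{on }D(x_k,\rho).
\end{equation}
\end{itemize}
Let $K$ be the set of supported orbits. Convergence in $K$ means, for each $k$, convergence of $\omega_k$ and $x_k$, and locally uniform convergence of $\varphi_k(x_k+\cdot)$ on $D(0,\rho)$. The shift of indices is a homeomorphism of the metrizable space $K$. Let $\Sigma\subset Q^{\mathbb Z}$ be the set of harvest sequences of supported orbits, and let $\mathscr L_N$ be the set of words of length $N$ that occur in them.

\begin{lemma}\label{lem:4}
The space $K$ is compact, and there is a constant $C_0$ such that on every supported orbit
\begin{equation}\label{3.5}
|\varphi_k|\le C_0,\qquad C_0^{-1}\le|\varphi_k'|\le C_0\quad\text{on }D(x_k,\rho).
\end{equation}
If $x\in\mathscr E$ and $(\omega_k)_{k\ge0}$ is optimal from $x$, then for every $N$ we have $(\omega_k,\dots,\omega_{k+N-1})\in\mathscr L_N$ for all large $k$.
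\end{lemma}
\begin{proof}
By Theorem \ref{th:1},
$$\mu:=\min_{y\in I_1}\big(v_h(y+\varepsilon)-v_h(y)\big)>0.$$
Suppose that $x_k\in I_1$, that $\varphi_k$ satisfies (b), and that for some $\theta_k\le1/2$
\begin{equation}\label{3.6}
v_h(y)\le\varphi_k(y)+\theta_k|\varphi_k(y)-\varphi_k(x_k)|,\qquad y\in I_2.
\end{equation}
The choices $y=x_k+\varepsilon$ and $y=x_k-\varepsilon$ give
$$\mu\le\tfrac32e\varepsilon\varphi_k'(x_k),\qquad\tfrac12e^{-1}\varepsilon\varphi_k'(x_k)\le W.$$
Together with (b) this implies (\ref{3.5}). Supported orbits satisfy (\ref{3.6}) with $\theta_k=0$. So $K$ is compact by Montel's theorem and the continuity of $v_h$.

Let $x\in\mathscr E$, and let $X$ be the trajectory of $(\omega_k)$. It lies in $(0,1)$, and the flow over finitely many seasons is an increasing local diffeomorphism at $x$. Since (\ref{2.2}) is an equality along $X$, every $x_k$ belongs to $\mathscr E$. By Theorem \ref{th:1} we may therefore assume that $X_t\in I_1$ for all $t\ge0$.

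With $z$ from (\ref{3.1}) put $\varphi_0(y)=v_h(x)+z(y-x)$, and define $\varphi_k$, $k\ge1$, by (\ref{3.4}) with $j=0$. Then (d) holds for $0\le j<k$, and (b) follows from optimality and (\ref{3.3}). For $y\in I_2$ let $y_0=S_{0,k}(y)$. By (\ref{2.2}) and (\ref{3.4}),
\begin{align*}
v_h(y)-\varphi_k(y)&\le\delta^{-k}\big(v_h(y_0)-\varphi_0(y_0)\big),\\
|\varphi_k(y)-\varphi_k(x_k)|&=\delta^{-k}z|y_0-x|.
\end{align*}
Since $|y_0-x|\le3\varepsilon e^{-\gamma kh}$, we infer from (\ref{3.1}) that (\ref{3.6}) holds with $\theta_k\to0$. In particular, (\ref{3.5}) holds for large $k$. Thus, for any $k_i\to\infty$, the shifts of $(\omega_k,x_k,\varphi_k)$ by $k_i$ have a subsequence converging to a supported orbit. As $Q$ is finite, the last assertion follows.
\end{proof}

We need two arithmetic conditions on $\beta$. Let $\mathscr X_n$ be the set of Lyapunov exponents
$$\chi=\frac1{nh}\int_0^{nh}b'(Y_t)\,dt$$
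of seasonal trajectories $Y:[0,nh]\to I_4$ with $Y_0=Y_{nh}$. Two trajectories in $I_4$ with the same harvests move apart, so each word contributes at most one exponent: $\#\mathscr X_n\le(\#Q)^n$. The sets $\mathscr X_n$ do not depend on $\beta$. The conditions are \emph{separation} and \emph{non-resonance}:
\begin{itemize}
\item[(S)] there is an integer $L\ge1$ such that, for infinitely many $n$,
$$|R(u)-R(u')|\ge2\delta^{Ln}\quad\text{for all distinct }u,u'\in Q^n;$$
\item[(N)] there is $C>0$ such that $|\beta-\chi|\ge e^{-Cn}$ for all $n\ge1$, $\chi\in\mathscr X_n$.
\end{itemize}
Statements like the next one are well known: cf.\ \cite{Hoc14}.

\begin{lemma}\label{lem:5}
For fixed $h$, the set of $\beta\in(\beta_0-h_0,\beta_0+h_0)$ that violate {\rm(S)} or {\rm(N)} has Hausdorff dimension zero.
\end{lemma}
\begin{proof}
Suppose that $\beta$ violates (N) and is outside the countable set $\bigcup_n\mathscr X_n$. Then for every $C$ it lies within $e^{-Cn}$ of $\mathscr X_n$ for infinitely many $n$. Such points form a set of dimension at most $C^{-1}\log\#Q$, and $C$ is arbitrary.

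For (S) we use the parameter $\delta$, which ranges in some $[\delta_1,\delta_2]\subset(0,1)$. Fix $r\in(\delta_2,1)$. Consider all polynomials $g$ with coefficients in the finite set $F(Q)-F(Q)$ and $g(0)\ne0$. They are uniformly bounded on $D(0,(1+r)/2)$, and $|g(0)|$ is bounded away from zero. By Jensen's formula each has at most $\ell$ zeros $\zeta_i$ in $D(0,r)$, where $\ell\ge1$ does not depend on $g$. Divide $g$ by the Blaschke product of these zeros for $D(0,r)$, and apply Harnack's inequality to the logarithm of the modulus of the quotient. We obtain
$$|g(\delta)|\ge c\prod_i|\delta-\zeta_i|,\qquad\delta\in[\delta_1,\delta_2],$$
with $c>0$ independent of $g$. Hence for small $s$ the part of $[\delta_1,\delta_2]$ where $|g|\le s$ is covered by $\ell$ intervals of length $O(s^{1/\ell})$.

Since $F$ is injective, for distinct $u,u'\in Q^n$ we have
$$R(u)-R(u')=\beta^{-1}(1-\delta)\delta^jg(\delta),$$
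with $j<n$ and $g$ as above. If (S) fails, then for every $L$ and all large $n$ one of these at most $(\#Q)^{2n}$ polynomials satisfies $|g(\delta)|=O(\delta_2^{(L-1)n})$. Such $\delta$ form a set of dimension at most $2\ell\log\#Q/((L-1)\log(1/\delta_2))$. Let $L\to\infty$.
\end{proof}

Let $\mathsf P$ be a shift-invariant probability measure on $K$. We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information, with natural logarithms: see \cite{Gra11}. Consider the random elements
$$U_N=(\omega_0,\dots,\omega_{N-1}),\qquad\xi_N=\lfloor\delta^{-N}v_h(x_0)\rfloor,\qquad G_k=\varphi_k|_{I_2}\in C(I_2),$$
and the $\sigma$-algebras $\mathscr F_n=\sigma(\omega_k:k<n)$. The entropy rate $\eta=\lim\mathsf H(U_N)/N$ satisfies $\mathsf H(U_N)\ge\mathsf H(U_N\mid\mathscr F_0)=N\eta$. The next lemma shows that a test function carries little information about the point of contact $x_0$.

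\begin{lemma}\label{lem:6}
We have $\mathsf I(\xi_N;G_0)=o(N)$. If {\rm(S)} holds, then $\mathsf H(\xi_N)\ge N\eta/(2L)$ for infinitely many $N$.
\end{lemma}
\begin{proof}
Put $B_k=\varphi_k'(x_*)>0$ and $\psi=G_0'/B_0$. Differentiate (\ref{3.4}) with $j=-n$, $k=0$. The interval $S_{-n,0}(I_2)$ contains $x_{-n}$, and its length tends to zero. By (\ref{3.5}) and the Cauchy estimates, the ratio of any two values of $\varphi_{-n}'$ on it tends to $1$. Hence
\begin{equation}\label{3.7}
\psi(y)=\lim_{n\to\infty}\frac{S'_{-n,0}(y)}{S'_{-n,0}(x_*)},\qquad y\in I_2,
\end{equation}
and $\psi$ is $\mathscr F_0$-measurable. The function $G_0$ is determined by its derivative $B_0\psi$ and the equality $\min_{I_2}(G_0-v_h)=0$. So it is measurable with respect to $\mathscr F_0\vee\sigma(B_0)$.

We claim that $B_0$ and $U_N$ are conditionally independent given $\mathscr F_0$. By (\ref{3.2}) we have $S_{0,N}(x_*)\in I_2$, and by (\ref{3.4}) the ratio
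$$B_N/B_0=\delta^{-N}\psi(S_{0,N}(x_*))\,S'_{0,N}(x_*)$$
is $\mathscr F_N$-measurable. For real $s$ consider the martingale $Z_N=\mathsf E(B_0^{is}\mid\mathscr F_N)$, where $i=\sqrt{-1}$. Then $|Z_N|=|\mathsf E(B_N^{is}\mid\mathscr F_N)|$, which by stationarity has the law of $|Z_0|$. Therefore
$$\mathsf E|Z_N-Z_0|^2=\mathsf E|Z_N|^2-\mathsf E|Z_0|^2=0.$$
So $\log B_0$ has the same conditional law given $\mathscr F_N$ as given $\mathscr F_0$, and the claim follows. Consequently,
$$\mathsf H(U_N\mid G_0)\ge\mathsf H(U_N\mid\mathscr F_0\vee\sigma(B_0))=N\eta.$$

Evaluating (\ref{3.4}) at the points of contact, we get
\begin{equation}\label{3.8}
v_h(x_0)=R(U_n)+\delta^nv_h(x_n),\qquad n\ge1.
\end{equation}
Given $U_N$, the variable $\xi_N$ thus takes at most $W+2$ values, and
$$\mathsf I(\xi_N;G_0)\le\mathsf I(U_N;G_0)+\mathsf H(\xi_N\mid U_N)\le\mathsf H(U_N)-N\eta+\log(W+2)=o(N).$$

Now take $n$ from (S) and put $N=Ln$. By (\ref{3.8}), two orbits with the same values of $\lfloor\delta^{-N}v_h(x_0)\rfloor$ and of $\lfloor\delta^{-N}v_h(x_n)\rfloor$ have revenues $R(U_n)$ that differ by less than $2\delta^N$. So these two integers determine $U_n$. Each of them has the law of $\xi_N$, whence $n\eta\le\mathsf H(U_n)\le2\mathsf H(\xi_N)$.
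\end{proof}

\begin{lemma}\label{lem:7}
Assume that {\rm(S)} holds and that $\mathscr E$ has positive Hausdorff dimension. Then for every $A>0$ there exist a supported orbit and an integer $n$ with $e^{-\gamma nh}\le1/3$, such that $\varphi_n-\varphi_0$ has at least $An$ distinct zeros in $I_2$.
\end{lemma}
\begin{proof}
We first show that $\Sigma$ has positive topological entropy. Choose an optimal strategy for each $x\in\mathscr E$, and fix $N$. Let $\mathscr E_s$ consist of those $x$ for which the trajectory lies in $I_1$ for $t\ge sh$, and $(\omega_k,\dots,\omega_{k+N-1})\in\mathscr L_N$ for $k\ge s$. By Theorem \ref{th:1} and Lemma \ref{lem:4}, $\mathscr E=\bigcup_{s\ge0}\mathscr E_s$. On $\mathscr E_s$ the first $s+jN$ harvests take at most $(\#Q)^s(\#\mathscr L_N)^j$ values. By (\ref{3.2}) and the Lipschitz continuity of $b$, two points of $\mathscr E_s$ that share these harvests are at most $C_se^{-\gamma jNh}$ apart. Letting $j\to\infty$, we obtain
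$$\dim_H\mathscr E\le\frac{\log\#\mathscr L_N}{\gamma hN}\quad\text{for every }N.$$
So the topological entropy is positive. By the variational principle (see \cite[Theorem 8.6]{Wal82}), $\Sigma$ carries an invariant measure with entropy $\eta>0$. Lift it to the compact space $K$ and take a limit point of the averages of its shifts. This gives an invariant measure $\mathsf P$ on $K$ with the same law of $(\omega_k)$.

Put $d=\eta/(2L)$. In what follows $N\to\infty$ along a sequence on which $\mathsf H(\xi_N)\ge dN$. Let $\pi$ be the law of $\xi_N$, and let
$$\mathscr A=\{a\in\mathbb Z:\pi(\{a\})\le e^{-dN/2}\}.$$
Fewer than $e^{dN/2}$ integers lie outside $\mathscr A$, and $\xi_N$ takes at most $e^{2\beta hN}$ values for large $N$. Hence
$$dN\le\mathsf H(\xi_N)\le\log2+dN/2+2\beta hN\,\pi(\mathscr A),$$
and $\pi(\mathscr A)\ge p:=d/(8\beta h)$ for large $N$.

Since $v_h$ is monotone, the sets $J_a=\{y\in I_2:\lfloor\delta^{-N}v_h(y)\rfloor=a\}$ are disjoint intervals. For $G\in C(I_2)$ put
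$$T(G)=\{a\in\mathscr A:\ G(y)=v_h(y)\text{ for some }y\in J_a\}.$$
The Borel set $\{(a,G):a\in T(G)\}$ has probability $\pi(\mathscr A)$ under the joint law of $(\xi_N,G_0)$, because $G_0(x_0)=v_h(x_0)$. Under the product of the marginal laws it has probability $\sigma=\mathsf E\,\pi(T(G_0))$. Mutual information is the relative entropy of these two measures, and relative entropy does not increase on passing to a two-element partition. Therefore
$$\mathsf I(\xi_N;G_0)\ge p\log(1/\sigma)-\log2.$$
By Lemma \ref{lem:6}, the integer $M=\lceil2/\sigma\rceil$ satisfies $M=e^{o(N)}$.

Fix an integer $n_0$ with $e^{-\gamma n_0h}\le1/3$, and put $T_j=T(G_{jn_0})$, $0\le j<M$. By stationarity $\mathsf E\sum_j\pi(T_j)=M\sigma\ge2$. Choose a supported orbit with $\sum_j\pi(T_j)\ge2$. Since
$$1\ge\sum_j\pi(T_j)-\sum_{j<k}\pi(T_j\cap T_k),$$
some pair $j<k$ has $\pi(T_j\cap T_k)\ge M^{-2}$. By the definition of $\mathscr A$,
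$$\#(T_j\cap T_k)\ge M^{-2}e^{dN/2}.$$
For $a\in T_j\cap T_k$ the interval $J_a$ contains a point where $\varphi_{jn_0}=v_h\le\varphi_{kn_0}$, and a point where $\varphi_{kn_0}=v_h\le\varphi_{jn_0}$. So it contains a zero of $\varphi_{kn_0}-\varphi_{jn_0}$. Shift the orbit by $jn_0$ and put $n=(k-j)n_0\le Mn_0$. The number of zeros divided by $n$ is at least $e^{dN/2}/(M^3n_0)$, which tends to infinity.
\end{proof}

\begin{theorem}\label{th:2}
Assume (\ref{2.5}), {\rm(S)} and {\rm(N)}. Then $\mathscr E$ has Hausdorff dimension zero. In particular, the continuous strictly increasing function $v_h$ has a finite non-zero derivative only on a set of Hausdorff dimension zero, and $v_h'=0$ almost everywhere.

Consequently, for every compact interval $\mathscr B\subset(0,b'(0))$ there is $h_{\mathscr B}>0$ such that, for each $h<h_{\mathscr B}$, these conclusions hold for all $\beta\in\mathscr B$ outside a set of Hausdorff dimension zero.
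\end{theorem}
\begin{proof}
Suppose that $\dim_H\mathscr E>0$. Given $A$, take the orbit and the number $n$ from Lemma \ref{lem:7}. By (\ref{3.2}), $S_{0,n}$ maps $I_2$ into $[x_0-\varepsilon,x_0+\varepsilon]\subset I_2$. So it has a fixed point $\overline y\in I_2$. The corresponding closed trajectory stays within $3\varepsilon$ of $X$, and hence in $I_4$. Let $\chi\in\mathscr X_n$ be its exponent. Differentiating (\ref{3.4}) and using (\ref{3.3}), we get
\begin{equation}\label{3.9}
\frac{\varphi_n'(\overline y)}{\varphi_0'(\overline y)}=\delta^{-n}S_{0,n}'(\overline y)=e^{(\beta-\chi)nh}.
\end{equation}

The function $g=\varphi_n-\varphi_0$ is holomorphic near the closure of $D(x_*,12\varepsilon)$, and is bounded there by $2C_0$. It has distinct zeros $y_1,\dots,y_\nu\in I_2$, where $\nu\ge An$. The maximum principle for $g(y)/\prod_j(y-y_j)$ gives
$$|g|\le2C_0\Big(\frac{5\varepsilon}{10\varepsilon}\Big)^{\nu}\le2C_0\,2^{-An}\quad\text{on }D(x_*,3\varepsilon).$$
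By the Cauchy estimate, (\ref{3.5}) and (\ref{3.9}),
$$|e^{(\beta-\chi)nh}-1|\le2C_0^2\varepsilon^{-1}2^{-An}.$$
By (N) the left-hand side is at least $he^{-Cn}/2$. For large $A$ these bounds are incompatible for every $n\ge1$. Thus $\dim_H\mathscr E=0$. A non-decreasing function has a finite non-negative derivative almost everywhere, so $v_h'=0$ almost everywhere.

For the last assertion, cover $\mathscr B$ by finitely many of the intervals $(\beta_0-h_0,\beta_0+h_0)$ and apply Lemma \ref{lem:5}.
\end{proof}

We do not know whether exceptional discount rates actually exist, or whether analyticity can be replaced by finite smoothness.

\section{Marginal value taxation}
\label{sec:4}
Suppose that at the start of season $k$ the regulator announces the marginal value of the stock in the seasonal problem:
\begin{equation}\label{4.1}
z_k=v_h'(X_{kh}).
\end{equation}

\begin{theorem}\label{th:3}
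Assume that $v_h'=0$ almost everywhere, as in Theorem \ref{th:2}. Then for almost every $x\in(0,1)$ the rule (\ref{4.1}) is well defined until extinction and gives $z_k=0$. All agents fish at full capacity, and the stock is exhausted by the time $x/(\overline q-\overline b)$.
\end{theorem}
\begin{proof}
Let $X$ be the trajectory with $q\equiv\overline q$. For each $k$ the map $x\mapsto X_{kh}$ is a diffeomorphism on the set of $x\in(0,1)$ for which the stock is still positive at time $kh$. So preimages of null sets are null. Hence, for almost every $x$, we have $v_h'(X_{kh})=0$ at all revision times before extinction. The response to the zero tax is $\overline q$, so the rule generates $X$. It remains to note that $\dot X\le\overline b-\overline q$.
\end{proof}

The singularity is also visible in the optimal trajectories. The quantity
$$\Lambda_t=\int_0^t\big(\beta-b'(X_s)\big)\,ds$$
is the accumulated deviation from the golden rule. The current value adjoint equation $\dot z=(\beta-b'(X))z$ has the solutions $z_0e^{\Lambda_t}$.

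\begin{theorem}\label{th:4}
Assume (\ref{2.5}), and let $X$ be any optimal seasonal trajectory from $x\in(0,1)$. If $v_h'(x)=0$, then $\Lambda_t\to+\infty$. If $v_h'(x)=+\infty$, then $\Lambda_t\to-\infty$. When $v_h$ is singular, the first case occurs for Lebesgue almost every $x$, and the second for almost every $x$ with respect to the measure $dv_h$.
\end{theorem}
\begin{proof}
Let $X_t\in I_1$ for $t\ge sh$. The flow over $[0,sh]$ is a local diffeomorphism at $x$. So, by Lemma \ref{lem:3}, for large $k$ there are initial stocks $y_k^-<x<y_k^+$ that the first $k$ harvests of $X$ carry to $x_k-\varepsilon$ and $x_k+\varepsilon$ within $(0,1)$. Moreover, $y_k^\pm\to x$, and by (\ref{3.3})
$$C_1^{-1}e^{\Lambda_{kh}}\le\delta^{-k}|y_k^\pm-x|\le C_1e^{\Lambda_{kh}},$$
with $C_1$ independent of $k$. By (\ref{2.2}),
$$v_h(y_k^+)-v_h(x)\ge\delta^k\mu,\qquad v_h(x)-v_h(y_k^-)\le\delta^kW,$$
where $\mu>0$ was defined in the proof of Lemma \ref{lem:4}. Therefore
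$$\frac{v_h(y_k^+)-v_h(x)}{y_k^+-x}\ge\frac\mu{C_1}e^{-\Lambda_{kh}},\qquad
\frac{v_h(x)-v_h(y_k^-)}{x-y_k^-}\le C_1We^{-\Lambda_{kh}}.$$
Since $\Lambda$ is Lipschitz continuous, both implications follow. The derivative of a singular measure equals $+\infty$ almost everywhere with respect to that measure: see \cite[Theorem 7.15]{Rud87}.
\end{proof}

Let us turn to the example of \cite[Section 4]{RokUso16}: identical agents with $f_i(\alpha)=\alpha$. Then $Q=\{0,\overline q\}$, so each season is either open or closed. Take $b(x)=x(1-x)$. Here $\widehat x=(1-\beta)/2$ and
$$\Lambda_t=2\int_0^t(X_s-\widehat x)\,ds.$$
Without the seasonal restriction the optimal stock reaches $\widehat x$ in finite time and stays there. When $v_h$ is singular, Theorem \ref{th:4} shows that seasonal management instead accumulates an infinite excess of the stock over $\widehat x$, from almost every initial state. In this example the parameters can be chosen explicitly.

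\begin{theorem}\label{th:5}
Let $b(x)=x(1-x)$ and $Q=\{0,\overline q\}$, and let $\overline q>1/4$ and $\beta\in(0,1)$ be rational. Then for every sufficiently small $h$ such that the discount factor $\delta=e^{-\beta h}$ is rational, $\mathscr E$ has Hausdorff dimension zero, and $v_h$ is continuous, strictly increasing and singular.
\end{theorem}
\begin{proof}
Take $\beta_0=\beta$ and $h<h_0$. A non-zero polynomial with coefficients $0,\pm1$ has no rational root in $(0,1)$. If its degree is less than $n$, its modulus at $\delta$ is therefore at least $l^{-n}$, where $l$ is the denominator of $\delta$. This gives (S).

The equation (\ref{2.1}) is now of Riccati type. Its flow over a season with harvest $q$ is the fractional linear map with the matrix $\exp(hA_q)$, where
$$A_q=\begin{pmatrix}1/2&-q\\1&-1/2\end{pmatrix},\qquad\operatorname{tr}A_q=0,\qquad A_q^2=(1/4-q)\,\mathrm{Id}.$$
So the quotients in (\ref{3.7}) have the form $(1+\kappa(y-x_*))^{-2}$, and so does their limit. Hence all the functions $\varphi_k$ of a supported orbit are fractional linear.

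Suppose that $\dim_H\mathscr E>0$, and apply Lemma \ref{lem:7} with $A=3$. The functions $\varphi_n$ and $\varphi_0$ agree at three points, so they coincide. The identity (\ref{3.9}), whose proof did not use (N), gives $S_{0,n}'(\overline y)=\delta^n$ at the fixed point $\overline y$. Thus the trace $\tau$ of the unimodular matrix $\exp(hA_{\omega_{n-1}})\cdots\exp(hA_{\omega_0})$ satisfies
$$\tau^2=\delta^n+\delta^{-n}+2,$$
and $\tau$ is algebraic.

The number $e^{h/2}=\delta^{-1/(2\beta)}$ is algebraic, and so are the entries of $\exp(hA_0)$. Put $\theta=\sqrt{\overline q-1/4}$. Then
$$\exp(hA_{\overline q})=\zeta P+\zeta^{-1}\overline P,\qquad P=\frac12\Big(\mathrm{Id}+\frac{A_{\overline q}}{i\theta}\Big),\qquad\zeta=e^{i\theta h}=\delta^{-i\theta/\beta},$$
where $P$ is a projection of rank one with algebraic entries. By the Gelfond--Schneider theorem (see \cite{Bak75}), $\alpha^\lambda$ is transcendental whenever $\alpha\ne0,1$ is algebraic and $\lambda$ is algebraic and not rational. So $\zeta$ is transcendental.

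The word $(\omega_0,\dots,\omega_{n-1})$ has $s\ge1$ open seasons, because it generates a closed trajectory in $I_4$, where $b>0$. Let $l_1,\dots,l_s\ge0$ be the numbers of closed seasons between them, counted cyclically. Then $\tau$ is a Laurent polynomial in $\zeta$ with algebraic coefficients. Since $P$ has rank one, the coefficient of $\zeta^s$ equals
$$\prod_{j=1}^s\operatorname{tr}\big(P\exp(l_jhA_0)\big).$$
As $P+\overline P=\mathrm{Id}$, the $j$-th factor has the real part $\cosh(l_jh/2)>0$. So this coefficient is non-zero and $\tau$ is transcendental, a contradiction. Hence $\dim_H\mathscr E=0$, and the remaining assertions follow as in Theorem \ref{th:2}.
\end{proof}

\end{document}
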